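# A universal loss for regularized risk minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one fixed convex loss, the Lorentz $\ell_{2,1}$-norm of the residuals, is almost optimal for kernel regression under every symmetric log-concave noise distribution. For Sobolev spaces and similar RKHSs, its minimizer based on $n$ samples is, up to a universal constant, as accurate as the best method that knows the noise distribution and has of order $n/\log n$ samples. No other sorted $\ell_1$-norm reduces the logarithm, and every additive convex loss, including $|y-t|^\alpha$, loses a power of $n$.

## 1. Introduction

Steinwart, Hush and Scovel [13] compared the losses $L_\alpha(y,t)=|y-t|^\alpha$ for kernel regression with symmetric noise, and suggested that $\alpha$ near 1 is often preferable to $\alpha=2$. The best rates they obtained coincide with those of least squares, which are optimal for the worst noise [14]. For a given noise distribution, however, much faster rates can be possible (see [9] and the references therein). Maximum likelihood suggests $\alpha=1$ for Laplace noise, $\alpha=2$ for Gaussian noise and $\alpha=\infty$ for uniform noise, so the right loss seems to depend on something we do not know.

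Existing methods therefore learn about the noise. For a location parameter, Kao, Xu and Zhang [10] select $\alpha$ from the data, and Compton and Valiant [4] almost attain the two-point testing bound. For linear regression, Compton and Schramm [3] use data-dependent $L_\alpha$ losses under symmetric log-concave noise, and Feng et al. [6] estimate the convex loss of smallest asymptotic variance. The $\rho$-estimators of [1] cover irregular noise in nonparametric models, but they are not convex programs.

In this work we show that, up to a logarithm, the loss need not be chosen at all. It suffices to give the $k$th largest absolute residual the weight $k^{-1/2}$. Sorted losses go back to Jaeckel [8], and mixing rank scores to hedge between several distributions is an idea of Gastwirth [7]. The key observation here is that these particular weights hedge between all symmetric log-concave distributions. Each dyadic range of ranks adds the same amount of variance and extracts the information contained in the corresponding part of the tail. To make this work in an RKHS we extend the supremum norm localization of [13] to all amplitudes at once.

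## 2. An oracle inequality for the Lorentz loss

Let $H$ be a separable RKHS over $X$ with bounded measurable kernel and closed unit ball $B_H$. Let $P_X$ be a distribution on $X$, and write $\|\cdot\|_2$ for the norm of $L_2(P_X)$. We observe a sample $T$ of $n\ge2$ independent pairs
$$y_i=f^*(x_i)+\xi_i,\qquad x_i\sim P_X,\qquad f^*\in RB_H,$$
where $\xi_i$ is independent of $x_i$ and has a symmetric density $q$. Thus $\|f-f^*\|_2^2$ is the excess least squares risk. Unless stated otherwise, $c,C,K$ are positive universal constants whose values may change.

For $r\in\mathbb R^n$ let $r_1^*\ge\dots\ge r_n^*$ be the ordered values $|r_i|$, and put
$$|r|_n:=\Big(\frac1n\sum_{i=1}^n r_i^2\Big)^{1/2},\qquad \|r\|_{2,1}:=\sum_{k=1}^n\frac{r_k^*}{\sqrt{nk}}.$$
We study the convex program
$$f_{T,R}\in\arg\min_{f\in RB_H}\big\|(y_i-f(x_i))_{i\le n}\big\|_{2,1}.\tag{1}$$
It uses neither the shape nor the scale of $q$. Our bounds hold simultaneously for all its solutions.

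The size of $H$ enters through two quantities. Let $N(\lambda)$ be the smallest $N\ge1$ such that
$$\|f\|_\infty^2\le N\big(\|f\|_2^2+\lambda\|f\|_H^2\big),\qquad f\in H.$$
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the integral operator of the kernel on $L_2(P_X)$, with $\mu_1>0$, and let $D(\lambda):=\#\{j:\mu_j\ge\lambda\}$.

Our benchmark is an oracle that knows $q$, $P_X$, $H$ and $R$. Let $\mathfrak M_n(q)$ be the infimum of all $\rho$ for which some estimator $\hat f$, using this knowledge and $n$ samples, satisfies $\Pr(\|\hat f-f^*\|_2\le\rho)\ge1/2$ for all $f^*\in RB_H$. The main result is the following.

**Theorem 2.1.** *There is a universal constant $K$ with the following property. Suppose that $N(\lambda)\le A\,D(\lambda)$ for all $0<\lambda\le\mu_1$. Let $x\ge1$, and assume that $n':=\lfloor n/(KAx\log n)\rfloor\ge1$. Then for every symmetric log-concave $q$ and every $f^*\in RB_H$,*
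$$\Pr\Big(\|f_{T,R}-f^*\|_2\le K\,\mathfrak M_{n'}(q)\Big)\ge1-e^{-x}.$$

This follows from two explicit bounds, which need no relation between $N$ and $D$. Let $S(t):=\Pr(|\xi_1|>t)$, and let $h(t):=2q(t)/S(t)$ be the hazard rate of $|\xi_1|$, with $h=\infty$ where $S=0$. We measure the information in one observation about a shift of size $\rho$ by
$$\mathcal I(\rho):=\mathbb E\min\{1,\rho\, h(|\xi_1|)\}^2 .$$

**Theorem 2.2.** *Let $q$ be symmetric and log-concave, $\rho>0$, $x\ge1$ and $\lambda:=\rho^2/R^2$.*

*(i) We have $\|f_{T,R}-f^*\|_2<\rho$ with probability at least $1-e^{-x}$ whenever*
$$\mathcal I(\rho)\ge \frac{Kx\,N(\lambda)\log n}{n}.\tag{2}$$
*If $N(0)<\infty$, this also holds for $R=\infty$.*

*(ii) If $\mathcal I(\rho)\le c\,D(\lambda)/n$, then $\mathfrak M_n(q)\ge c\rho$. This part holds for all $n\ge1$.*

Both theorems are proved in Section 4. The claims in the following examples are proved in Section 5.

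**Example 2.3** (Regression with Sobolev spaces). Let $H$ be the Sobolev space of order $m>d/2$ on a ball in $\mathbb R^d$, and let $P_X$ have a density bounded above and away from zero. Put $p:=d/m$ and fix $R$. Then Theorem 2.1 applies.

For Gaussian or Laplace noise, the excess risk of (1) is of order at most $(\log n/n)^{2/(2+p)}$. For $q(t)\propto(1-t^2)_+^{\gamma-1}$ with $1\le\gamma<2$, the same estimator attains
$$(\log n/n)^{2/(\gamma+p)}.$$
These rates are optimal up to the logarithm. In particular, uniform noise gives the exponent $2m/(m+d)$ in place of the least squares exponent $2m/(2m+d)$.

**Example 2.4** (Heavy tails). In the setting of Example 2.3, let $q$ be any fixed symmetric density that is nonincreasing on $(0,\infty)$, such as the Cauchy density. Then (1) still attains the rate $(\log n/n)^{2/(2+p)}$ in probability. No moment of the noise is needed.

**Example 2.5** (Comparison with other losses). Let $H$ consist of the constants, so that $y_i=\theta^*+\xi_i$ and $N(0)=1$. By Theorem 2.2, the Lorentz loss achieves accuracy $\rho$ once $\mathcal I(\rho)\ge Kx\log n/n$. The next result shows that other weights cannot improve this order, and that additive losses are polynomially worse, even if they depend on $n$.

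**Theorem 2.6.** *Let $n\ge n_0$, where $n_0$ is universal, and let $\Lambda:\mathbb R^n\to\mathbb R$ be one of the following:*

*(a) $\Lambda(r)=\sum_k a_kr_k^*$ with $a_1\ge\dots\ge a_n\ge0$ and $a_1>0$;*

*(b) $\Lambda(r)=\sum_iL(r_i)$ with $L\ge 0$ even, convex and vanishing exactly at $0$.*

*Then there are a symmetric log-concave $q$ and a $\rho>0$ such that, with probability at least $1/32$, every minimizer $\hat\theta$ of $\theta\mapsto\Lambda((y_i-\theta)_i)$ satisfies $|\hat\theta-\theta^*|\ge\rho$, although*
$$\mathcal I(\rho)\ge \frac{c\log n}{n}\quad\text{in case (a)},\qquad \mathcal I(\rho)\ge\frac{c\,n^{1/5}}{n}\quad\text{in case (b)}.$$

We do not know whether a convex loss outside these two classes can remove the logarithm.

## 3. A concentration result for sorted residuals

The upper bound rests on a result for fixed design points, which we present separately. Let $N\ge1$, and let
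$$E=\{(\langle\varphi_i,\theta\rangle)_{i\le n}:\|\theta\|_{\ell_2}\le1\},\qquad\varphi_i\in\mathbb R^n,$$
be an ellipsoid with $|w|_n\le1$ and $\|w\|_\infty\le\sqrt N$ for all $w\in E$. Equivalently, $\|\frac1n\sum_i\varphi_i\varphi_i^\top\|\le1$ and $\|\varphi_i\|_{\ell_2}^2\le N$. Write $\xi=(\xi_1,\dots,\xi_n)$, fix $x\ge1$ and $\rho>0$, and put
$$\delta^2:=\frac{xN\log n}{n}.$$

**Theorem 3.1.** *Let $q$ be symmetric and log-concave with $\mathcal I(\rho)\ge K\delta^2$. Then, with probability at least $1-e^{-x}$, every $w\in\rho E$ with $|w|_n\ge\rho/4$ satisfies*
$$\|\xi+w\|_{2,1}\ge\|\xi\|_{2,1}+c\rho\sqrt{\mathcal I(\rho)}.$$

We recall three known inequalities. The first is the dual Sudakov inequality [12], the second is from [11, 15], and the third is [11, Lem. 1]. The third is dimension-free and passes to separable Hilbert spaces by finite-dimensional approximation.

**Theorem 3.2.** *(i) Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ and $Z$ a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|Z\|)^2/b^2)$ balls of $\|\cdot\|$-radius $b$.*

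*(ii) For symmetric $n\times n$ matrices $M_i$ and independent Rademacher variables $\eta_i$,*
$$\Pr\Big(\Big\|\sum_i\eta_iM_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\|\sum_iM_i^2\|}\Big).$$

*(iii) Let $Y_i$ be i.i.d. vectors in a separable Hilbert space with $\|Y_i\|^2\le N$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then for $0<t\le1$,*
$$\Pr\Big(\Big\|\frac1n\sum_{i=1}^nY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge t\Big)\le4n^2e^{-cnt^2/N}.$$

We first split the loss into a linear term and nonnegative gains. Put $\Lambda_k(r):=r_1^*+\dots+r_k^*$. Then $\|r\|_{2,1}=\sum_kc_k\Lambda_k(r)$, where $c_n=1/n$ and
$$c_k=(nk)^{-1/2}-(n(k+1))^{-1/2}\ge\tfrac14n^{-1/2}k^{-3/2},\qquad k<n.$$
Almost surely the $|\xi_i|$ are distinct and nonzero. Define the rank $k(i)$ by $|\xi_i|=\xi^*_{k(i)}$, and let $\varepsilon_i:=\operatorname{sign}\xi_i$. For $r=\xi+w$ put
$$G_k(w):=\Lambda_k(r)-\sum_{k(i)\le k}\varepsilon_ir_i .$$
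Summation gives
$$\|\xi+w\|_{2,1}-\|\xi\|_{2,1}=\sum_{i=1}^n\frac{\varepsilon_iw_i}{\sqrt{n\,k(i)}}+\sum_{k=1}^nc_kG_k(w).\tag{3}$$
Since $\Lambda_k(r)=kr_k^*+\sum_i(|r_i|-r_k^*)_+$, we also have
$$G_k(w)\ge\sum_{k(i)\le k}(r_k^*-\varepsilon_ir_i)_++\sum_{k(i)>k}(|r_i|-r_k^*)_+\ge0.\tag{4}$$

Let $Q:=S^{-1}$ on $(0,1)$, $u_k:=S(\xi_k^*)$ and $M:=\{i:|\xi_i|<Q(1/2)\}$. In the next two lemmas $q$ only needs to be symmetric and nonincreasing on $(0,\infty)$. The use of supremum norm nets at every scale follows Bourgain, Lindenstrauss and Milman [2].

**Lemma 3.3.** *If $\delta\le c$, then with probability at least $1-e^{-x}$ the following hold for all $w\in\rho E$.*

*(a) The first sum in (3) is at least $-C\rho\delta$.*

*(b) We have $k/(2n)\le u_k\le2k/n$ for all $k\ge k_0:=\lceil Cx\rceil$.*

*(c) We have $\frac1n\sum_{i\in M}w_i^2\ge\frac12|w|_n^2-\rho^2/64$.*

*(d) For every interval $J\subset\mathbb R$, every $b=2^j\rho$ with $j\in\mathbb Z$ and $2^{-10}\le2^j\le\sqrt N$, and $a\in\{-b,b\}$,*
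$$\frac1n\#\{i:\xi_i\in J,\ w_i\ge a\}\ge\frac{\Pr(\xi_1\in J)}{2n}\,\#\{i:w_i\ge a+b\}-\frac{C\delta^2\rho^2}{b^2}.$$

*Proof.* We show that each assertion fails with probability at most $e^{-x}/4$.

(a) The signs are independent of the ranks. Given the ranks, the norm of $\sum_i\varepsilon_i\varphi_i/\sqrt{nk(i)}$ has expectation at most $\sqrt V$, where $V:=N(1+\log n)/n$. By the bounded differences inequality it exceeds $\sqrt V(1+\sqrt{2y})$ with probability at most $e^{-y}$.

(b) The $u_k$ are uniform order statistics. By Chernoff's bounds the $k$th assertion fails with probability at most $2e^{-k/6}$. Sum over $k\ge k_0$.

(c) The variables $\eta_i:=2\cdot\mathbf 1_M(i)-1$ are independent Rademacher variables. By Theorem 3.2(ii), $\|\frac1n\sum_i\eta_i\varphi_i\varphi_i^\top\|\le1/32$ except with probability $2ne^{-cn/N}$. This is small enough because $n/N=x\log n/\delta^2$.

(d) Apply Theorem 3.2(i) to the seminorm $\max_i|\langle\varphi_i,\cdot\rangle|$, whose Gaussian mean is at most $\sqrt{2N\log 2n}$. It gives a $b/2$-net of $\rho E$ in the maximum norm with log-cardinality at most $CN\rho^2b^{-2}\log n$. If $w'$ is the net point of $w$, then
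$$\{i:w_i\ge a+b\}\subset\{i:w_i'\ge a+b/2\}\subset\{i:w_i\ge a\}.$$
For fixed $w'$ and $J$, the number $Z$ of indices in the middle set with $\xi_i\in J$ is binomial. Hence $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$, and so $\Pr(Z\le\mathbb EZ/2-y)\le e^{-y}$.

Now take a union bound over the net, the $O(\log n)$ pairs $(a,b)$, and the intervals whose endpoints are quantiles of $q$ of orders $0,1/n,\dots,1$. Since $N\rho^2/b^2\ge1$, the choice $y=CxN\rho^2b^{-2}\log n$ suffices. Every interval contains a possibly empty interval of this type whose probability is smaller by at most $2/n$. The resulting error is absorbed in the last term. □

The next lemma bounds the gain at a single rank, provided that $w$ is not concentrated on very large values.

**Lemma 3.4.** *Suppose that Lemma 3.3(d) holds. Let $\Gamma\ge1$, $t:=\xi_k^*$ and $w\in\rho E$, and assume $\frac1n\sum_iw_i^2\mathbf 1\{|w_i|\le\Gamma t\}\ge2^{-7}\rho^2$. Then*
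$$\frac1nG_k(w)\ge\frac{c\rho}{\Gamma}\big(S(t)-S(t+\rho)\big)-C\rho\delta^2 .$$

*Proof.* Replacing $(\xi,w)$ by $(-\xi,-w)$ preserves both $G_k$ and assertion (d). Put $b_0:=2^{-6}\rho$.

Assume first that $r_k^*\le t+b_0/4$. After a change of sign if necessary, the positive entries of $w$ contribute at least half of the assumed sum. Entries in $[0,2b_0)$ contribute at most $2^{-10}\rho^2$, so
$$\frac1n\sum_iw_i^2\mathbf 1\{2b_0\le w_i\le\Gamma t\}\ge2^{-9}\rho^2.\tag{5}$$
Let $b$ run through the numbers $2^j\rho$ with $b_0\le b\le\min\{\Gamma t,\rho\sqrt N\}$. The interval $J_b:=(t-b/(4\Gamma),t)$ lies in $(0,t)$, and hence has probability at least $q(t)b/(4\Gamma)$.

If $\xi_i\in J_b$ and $w_i\ge b$, then $k(i)>k$ and $r_i-r_k^*\ge b/2$. For fixed $i$, the sum of all such $b$ is at most twice the largest one. Thus (4) and (d) give
$$\frac1nG_k(w)\ge\frac14\sum_bb\Big(\frac{q(t)b}{8\Gamma n}\#\{i:w_i\ge2b\}-\frac{C\delta^2\rho^2}{b^2}\Big).$$
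Every index counted in (5) satisfies $\sum_bb^2\mathbf 1\{w_i\ge2b\}\ge w_i^2/16$, and the error terms form a geometric series. The right side is therefore at least $cq(t)\rho^2/\Gamma-C\rho\delta^2$. This suffices, since $S(t)-S(t+\rho)\le2q(t)\rho$.

Now assume that $r_k^*>t+b_0/4$, and put $b:=b_0/16$. After a change of sign if necessary, at least half of the $w_i$ are nonnegative. By the monotonicity of $q$, the interval $J:=[-t-b,-t]$ has probability at least $2^{-11}(S(t)-S(t+\rho))$. If $\xi_i\in J$ and $w_i\ge-b$, then $k(i)\le k$ and $\varepsilon_ir_i\le t+2b\le r_k^*-2b$. Hence (4) and (d) give
$$\frac1nG_k(w)\ge2b\Big(\frac14\Pr(\xi_1\in J)-C\delta^2\Big).\qquad\square$$

For the rest of this section let $q$ be log-concave. Then $h$ is nondecreasing. Put $s:=1/(2q(0))$ and $g(u):=2q(Q(u))$. The function $g$ is nondecreasing and at most $1/s$, while $g(u)/u=h(Q(u))$ is nonincreasing and at least $1/s$. Consequently $Q(1/2)\ge s/2$, and
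$$\mathcal I(\rho)=\int_0^1\min\Big\{1,\frac{\rho g(u)}u\Big\}^2du,\qquad\min\{1,\rho/s\}^2\le\mathcal I(\rho)\le1.\tag{6}$$

*Proof of Theorem 3.1.* If $\rho>s$, then $\mathcal I(\rho)=\mathcal I(s)=1$, and the assertion for $w$ follows by convexity from the assertion for $sw/\rho$. So assume $\rho\le s$. Write $\mathcal I:=\mathcal I(\rho)$, and work on the event of Lemma 3.3, which applies since $\delta^2\le1/K$. By (3) and part (a) of that lemma, it suffices to show
$$\sum_kc_kG_k(w)\ge c\rho\sqrt{\mathcal I}\tag{7}$$
for all large $K$, with $c$ independent of $K$.

Choose $u_*$ such that $(0,u_*)$ contributes exactly $\mathcal I/2$ to the integral in (6). The integrand is nonincreasing, so $u_*\le1/2$. Put $t_*:=Q(u_*)\ge s/2$ and $\Gamma:=256$. By Lemma 3.3(c) we have $\frac1n\sum_{i\in M}w_i^2\ge\rho^2/64$, so one of the following two cases occurs.

*Case 1: $\frac1n\sum_iw_i^2\mathbf 1\{|w_i|\le\Gamma t_*\}\ge2^{-7}\rho^2$.*

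Put $\kappa(u):=\min\{u,\rho g(u)\}$. Then $\kappa$ is nondecreasing and $\kappa(u)/u$ is nonincreasing. For $t=Q(u)$, the monotonicity of $h$ gives
$$S(t)-S(t+\rho)\ge u\big(1-e^{-\rho h(t)}\big)\ge\kappa(u)/2 .$$
Let $u\le u_*/2$ and $k:=\lfloor nu\rfloor$. If $k\ge k_0$, then $u/4\le u_k\le u_*$. Hence $\xi_k^*\ge t_*$ and $\kappa(u_k)\ge\kappa(u)/4$. Lemma 3.4 and $G_k\ge0$ now yield
$$\frac1nG_k(w)\ge c\rho\,\hat\kappa(u),\qquad\hat\kappa:=(\kappa-C_1\delta^2)_+ .$$
We take the universal constant $C_1$ so large that $\hat\kappa(u)=0$ whenever $\lfloor nu\rfloor<k_0$. The lower bound on $c_k$ then gives
$$\sum_kc_kG_k(w)\ge c\rho W,\qquad W:=\int_0^{u_*/2}\hat\kappa(u)u^{-3/2}du .$$

For $u\le u_*/4$, integrating only over $[u,2u]$ shows that $\hat\kappa(u)/\sqrt u\le2W$. Therefore $\int_0^{u_*/4}\hat\kappa(u)^2u^{-2}du\le2W^2$. Moreover $\kappa(u)\le\hat\kappa(u)+\min\{u,C_1\delta^2\}$. Using again that the integrand in (6) is nonincreasing, we find
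$$\frac{\mathcal I}8\le\int_0^{u_*/4}\frac{\kappa(u)^2}{u^2}du\le4W^2+4C_1\delta^2 .$$
For $K\ge64C_1$ this gives $W\ge\sqrt{\mathcal I}/8$, and (7) follows.

*Case 2: $\frac1n\sum_{i\in M}w_i^2\mathbf 1\{|w_i|>\Gamma t_*\}\ge2^{-7}\rho^2$.*

Here the large entries of $w$ move small residuals to ranks with large weights. Put $\tau:=\rho/\sqrt{\mathcal I}$. By (6) we have $\rho\le\tau\le s\le2t_*$. Furthermore,
$$\frac{\mathcal I}2\le\int_{u_*}^1\frac{\rho^2}{s^2u^2}du\le\frac{\rho^2}{s^2u_*},$$
that is, $u_*s^2\le2\tau^2$. Since $h\ge1/s$, it follows that
$$S(t_*+y)\le u_*e^{-y/s}\le u_*s^2/y^2\le2\tau^2/y^2,\qquad y>0 .$$
Thus $Q(u)\le t_*+\tau\sqrt{2/u}$. For $k\ge2k_0$ and $j:=\lceil k/2\rceil$, Lemma 3.3(b) and $|w|_n\le\rho$ give
$$r_k^*\le\xi_j^*+w_j^*\le t_*+\tau\sqrt{8n/k}+\rho\sqrt{2n/k}\le t_*+5\tau\sqrt{n/k}.$$

Let $i\in M$ with $|w_i|>\Gamma t_*$, and put $l_i:=\lceil400n\tau^2/w_i^2\rceil$. Since $w_i^2\le N\tau^2$, we have $400n\tau^2/w_i^2\ge400n/N\ge2k_0$ for large $K$. Hence
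$$2k_0\le l_i\le800n\tau^2/w_i^2\le3200n/\Gamma^2\le n/16 .$$
For $l_i\le k<4l_i$ we therefore have $u_k\le1/2$, so that $k(i)>k$. For these $k$,
$$|r_i|-r_k^*\ge|w_i|-2t_*-|w_i|/4\ge|w_i|/2 .$$
The corresponding coefficients satisfy
$$\sum_{k=l_i}^{4l_i-1}c_k=\frac1{2\sqrt{nl_i}}\ge\frac{|w_i|}{60n\tau}.$$
By (4), the index $i$ thus contributes at least $w_i^2/(120n\tau)$ to the left side of (7). Summing over $i$ gives at least $c\rho^2/\tau=c\rho\sqrt{\mathcal I}$. □

## 4. Proof of the main results

For the lower bound we relate $\mathcal I$ to entropy. Let $Z$ be standard normal and independent of $\xi_1$, and put
$$\mathcal J(\rho):=\operatorname{Ent}(\xi_1+\rho Z)-\operatorname{Ent}(\xi_1),$$
where $\operatorname{Ent}$ is differential entropy. Let $\phi_y$ be the density of $yZ$, and let $F(f):=\int(f')^2/f$ be the Fisher information of a nonnegative function. By the Cauchy–Schwarz inequality, $F$ is subadditive and $F(f_1*f_2)\le F(f_1)\int f_2$. De Bruijn's identity (see [5]) gives
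$$\mathcal J(\rho)=\int_0^\rho y\,F(q*\phi_y)\,dy .\tag{8}$$
Since $F(q*\phi_y)$ is nonincreasing in $y$, the function $v\mapsto\mathcal J(\sqrt v)$ is nondecreasing and concave.

**Lemma 4.1.** *If $q$ is symmetric and log-concave and $\rho\le s$, then $\mathcal J(\rho)\le148\,\mathcal I(\rho)$.*

*Proof.* Fix $0<y<\rho$. Put
$$t_y:=\inf\{t\ge0:yh(t)\ge1\},\qquad\chi(t):=\min\{1,(t_y-|t|)_+/y\},\qquad v:=\Pr(|\xi_1|>t_y-y).$$
If $t_y=\infty$, this means $\chi=1$ and $v=0$. The function $\chi^2q$ is absolutely continuous. Integrating the tangent bound for $\log q$ over the tail shows that $|q'(t)/q(t)|\le h(|t|)$ almost everywhere on the support. Splitting $q=\chi^2q+(1-\chi^2)q$, we obtain
$$y^2F(q*\phi_y)\le y^2\int\Big(2\chi'+\chi\frac{q'}q\Big)^2q+v\le9v+2\,\mathcal I(y).$$

We claim that $v\le8\,\mathcal I(y)$. If $S(t_y)\ge v/4$, this follows from $\mathcal I(y)\ge S(t_y)$. Otherwise the interval $[Q(v/2),Q(v/4)]$ has length at most $y$. It has mass $v/4$ under the law of $|\xi_1|$, so $yg(v/2)\ge v/4$. The integrand in (6), with $y$ in place of $\rho$, is then at least $1/4$ on $(0,v/2]$. This proves the claim, and hence
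$$y^2F(q*\phi_y)\le74\,\mathcal I(y).$$

Finally let $a:=y/\rho$. We use $g(u)\le g(u/a)$ for $u<a$, and $g(u)\le1/s$ for $u\ge a$. By (6),
$$\mathcal I(y)\le a\,\mathcal I(\rho)+a\rho^2/s^2\le2a\,\mathcal I(\rho).$$
Inserting the last two displays into (8) gives the assertion. □

*Proof of Theorem 2.2.* (i) Equip $H$ with the norm given by $\|f\|_\lambda^2:=\|f\|_2^2+\lambda\|f\|_H^2$. In this norm the evaluation functionals have squared norm at most $N:=N(\lambda)$, and their second moment operator has norm at most 1. Condition (2) implies $n\ge KxN\log n$. By Theorem 3.2(iii), with probability at least $1-e^{-x-1}$,
$$\Big|\frac1n\sum_if(x_i)^2-\|f\|_2^2\Big|\le\frac1{20}\|f\|_\lambda^2,\qquad f\in H.\tag{9}$$
Fix such a design. Then $E:=\{(f(x_i))_i:\|f\|_\lambda^2\le5/9\}$ satisfies the assumptions of Section 3. Since $\mathcal I$ is nondecreasing, we can apply Theorem 3.1 with $3\rho$ and $x+1$ in place of $\rho$ and $x$.

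Suppose that $\|f_{T,R}-f^*\|_2\ge\rho$. Choose $f$ on the segment between $f^*$ and $f_{T,R}$ with $\|f-f^*\|_2=\rho$, and put $w_i:=f^*(x_i)-f(x_i)$. Convexity and the definition (1) give $\|\xi+w\|_{2,1}\le\|\xi\|_{2,1}$. On the other hand, $\|f-f^*\|_\lambda^2\le5\rho^2$. Hence $w\in3\rho E$, and (9) gives $|w|_n^2\ge3\rho^2/4\ge(3\rho/4)^2$. This is impossible on the event of Theorem 3.1.

(ii) We use Fano's method with a Gaussian prior. Put $D:=D(\lambda)$, which is at least 1 since $\mathcal I(\rho)>0$. Let $e_1,\dots,e_D\in H$ be $L_2$-orthonormal eigenfunctions for $\mu_1,\dots,\mu_D$. Put $\sigma:=\rho/4$, and draw $f^*=\sum_j\theta_je_j$ with independent $\theta_j\sim\mathcal N(0,\sigma^2/D)$. With probability at least $15/16$ we have $\|\theta\|_{\ell_2}\le\rho$, and then $f^*\in RB_H$.

It therefore suffices to find a universal $\epsilon>0$ such that every estimator $\hat\theta$ satisfies
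$$\Pr\big(\|\hat\theta-\theta\|_{\ell_2}\le\epsilon\sigma\big)\le1/4.\tag{10}$$

Assume first that $\rho\le s$. Given $x_i$, the value $f^*(x_i)$ is centered Gaussian, and the $P_X$-average of its variance is $\sigma^2$. Subadditivity of entropy, concavity and Lemma 4.1 bound the mutual information between $\theta$ and $T$ by
$$n\mathcal J(\sigma)\le148\,n\,\mathcal I(\rho)\le D,$$
provided that $c\le1/148$. By a volume estimate, every ball of radius $\epsilon\sigma$ has prior mass at most $(\sqrt e\,\epsilon)^D$. Fano's inequality thus bounds the left side of (10) by
$$\frac{D+\log2}{D\log(1/(\sqrt e\,\epsilon))},$$
which is at most $1/4$ for small $\epsilon$.

If $\rho>s$, then $\mathcal I(\rho)=1$, and hence $D\ge2n$. Condition on the design, the noise and the values $f^*(x_i)$. The kernel of the evaluation map has dimension $D'\ge D/2$, and the projection of $\theta$ onto it retains its Gaussian prior. So the left side of (10) is at most $(\sqrt{2e}\,\epsilon)^{D'}\le1/4$. □

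*Proof of Theorem 2.1.* Let $K_0$ and $c$ be the constants of Theorem 2.2. The left side of (2) is nondecreasing in $\rho$ and tends to 0 as $\rho\to0$. The right side is nonincreasing and bounded away from 0. Let $\rho_0\in(0,\infty]$ be the infimum of all $\rho$ satisfying (2), and put $\rho_1:=\min\{\rho_0,R\sqrt{\mu_1}\}$.

The $L_2$-diameter of $RB_H$ is $2R\sqrt{\mu_1}$. Together with Theorem 2.2(i), this shows that $\|f_{T,R}-f^*\|_2\le2\rho_1$ with probability at least $1-e^{-x}$.

For $\rho:=\rho_1/2$, condition (2) fails and $\lambda=\rho^2/R^2\le\mu_1$. Hence, if $K\ge K_0/c$,
$$\mathcal I(\rho)<\frac{K_0Ax\,D(\lambda)\log n}n\le\frac{c\,D(\lambda)}{n'}.$$
Theorem 2.2(ii) now gives $\mathfrak M_{n'}(q)\ge c\rho_1/2$, and it remains to take $K\ge4/c$. □

## 5. Examples

We begin with Example 2.3. Here constants may depend on $H$, $P_X$, $R$ and $q$. The standard Sobolev estimates
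$$\|f\|_\infty\le C\|f\|_H^{p/2}\|f\|_2^{1-p/2},\qquad\mu_j\asymp j^{-2/p}$$
give $N(\lambda)\le C\lambda^{-p/2}$ and $D(\lambda)\ge c\lambda^{-p/2}$ for $\lambda\le\mu_1$. For Gaussian and Laplace noise, $\mathbb Eh(|\xi_1|)^2<\infty$, so $\mathcal I(\rho)\asymp\rho^2$ as $\rho\to0$. For $q(t)\propto(1-t^2)_+^{\gamma-1}$ we have $h(t)\asymp1/(1-t)$, so $\mathcal I(\rho)\asymp\rho^\gamma$ when $1\le\gamma<2$. The rates and their optimality now follow from Theorem 2.2.

For Example 2.4, fix $x$ and put $\rho:=C_2(x\log n/n)^{1/(2+p)}$. As in the proof of Theorem 2.2(i), it suffices to show that $\|\xi+w\|_{2,1}>\|\xi\|_{2,1}$ for all $w\in\rho E$ with $|w|_n\ge\rho/4$, where $N\le C\rho^{-p}$. Note that $\delta/\rho$ can be made arbitrarily small by enlarging $C_2$, and that $\|w\|_\infty\le\rho\sqrt N\to0$.

On the event of Lemma 3.3 and for large $n$, all $k\in[n/8,n/4]$ satisfy $Q(1/2)\le\xi_k^*\le Q(1/16)$. For these $k$ we have $S(\xi_k^*)-S(\xi_k^*+\rho)\ge c\rho$, and Lemma 3.4 applies with $\Gamma=1$. By (3),
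$$\|\xi+w\|_{2,1}-\|\xi\|_{2,1}\ge c\rho^2-C\rho\delta^2-C\rho\delta>0 .$$

It remains to prove the result of Example 2.5. From here on constants are again universal.

*Proof of Theorem 2.6.* By translation we may take $\theta^*=\rho$. Put $z_i:=|y_i|$ and $\varepsilon_i:=\operatorname{sign}y_i$. Given $z$, the signs are independent with means
$$\beta_i=\frac{q(z_i-\rho)-q(z_i+\rho)}{q(z_i-\rho)+q(z_i+\rho)}\in[0,1].$$
In case (a) let $v_i:=a_k$ if $z_i=z_k^*$. In case (b) let $v_i:=\psi(z_i)$, where $\psi$ is the right derivative of $L$. In both cases $(\varepsilon_iv_i)_i$ is a nonzero subgradient of $\Lambda$ at $y$. If $\sum_i\varepsilon_iv_i<0$, then no minimizer is positive, so every minimizer has error at least $\rho$.

Given $z$, couple the signs with independent Rademacher variables $\eta_i\le\varepsilon_i$. The Paley–Zygmund inequality gives $\Pr(\sum_i\eta_iv_i\le-\|v\|_{\ell_2}/2\mid z)\ge3/32$. Suppose that
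$$\sum_i\beta_iv_i\le\|v\|_{\ell_2}/64.\tag{11}$$
Then Markov's inequality gives $\Pr(\sum_i(\varepsilon_i-\eta_i)v_i\ge\|v\|_{\ell_2}/2\mid z)\le1/32$, and hence $\Pr(\sum_i\varepsilon_iv_i<0\mid z)\ge1/16$. It thus suffices to choose $q$ and $\rho$ such that (11) holds with probability at least $1/2$.

(a) Put $A_k:=a_1+\dots+a_k$. Hardy's inequality states that $\sum_k(A_k/k)^2\le4\|a\|_{\ell_2}^2$. For large $n$ there is therefore a $k\in[\sqrt n,n]$ with
$$A_k^2\le12k\|a\|_{\ell_2}^2/\log n .$$
With a small constant $c_1\le1$, choose
$$b:=k/n,\qquad q(t)\propto e^{-(|t|-1)_+/b},\qquad\rho:=c_1b\sqrt{(\log n)/k}\le b .$$
We have $h=1/b$ on $(1,\infty)$ and $S(1)\ge b/2$. Hence $\mathcal I(\rho)\ge c_1^2\log n/(2n)$.

Moreover $\beta_i\le\rho/b$, and $\beta_i=0$ unless $z_i>1-\rho$. The expected number of indices with $z_i>1-\rho$ is at most $n(2\rho+b)\le3k$. With probability at least $1/2$ there are at most $6k$ of them, and then
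$$\sum_i\beta_iv_i\le6A_k\rho/b\le21c_1\|a\|_{\ell_2}.$$
For small $c_1$ this gives (11).

(b) Put $\Delta:=n^{-1/2}$. Assume first that $\psi(t+\Delta)\le2\psi(t-\Delta)$ for some $t\in[1,2]$. Let $q$ be uniform on $[-t,t]$ and $\rho:=n^{-4/5}$, so that $\mathcal I(\rho)\ge\rho/2$. Here $\beta_i=\mathbf 1\{z_i>t-\rho\}$ and $z_i\le t+\Delta$.

With probability tending to 1, uniformly in $t$, at most $Cn^{1/5}$ of the $z_i$ exceed $t-\rho$, while at least $cn^{1/2}$ exceed $t-\Delta$. Then
$$\frac{\sum_i\beta_iv_i}{\|v\|_{\ell_2}}\le\frac{Cn^{1/5}\psi(t+\Delta)}{n^{1/4}\psi(t-\Delta)}\le Cn^{-1/20},$$
which gives (11) for large $n$.

Otherwise $\psi(t+\Delta)>2\psi(t-\Delta)$ for all $t\in[1,2]$. Let $q(t)\propto(2-|t|)_+^2$ and $\rho:=n^{-2/5}$. By (6), $\mathcal I(\rho)\ge cn^{-4/5}$. The pair $n^{1/3}(2-\xi_1^*,\ \xi_1^*-\xi_2^*)$ converges in distribution to a pair of strictly positive variables, and $|z_k^*-\xi_k^*|\le\rho$. Hence, with probability tending to 1,
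$$z_2^*>1,\qquad2-z_1^*\ge n^{-3/8},\qquad z_1^*-z_2^*\ge n^{-3/8}.$$
On this event $\psi$ doubles at least $\lfloor n^{1/8}/2\rfloor$ times between $z_2^*$ and $z_1^*$. For large $n$ it follows that $\sum_iv_i\le2\psi(z_1^*)\le2\|v\|_{\ell_2}$. Finally, $\beta_i\le2\rho/(2-z_i)\le2n^{-1/40}$, and (11) holds again. □
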